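# On the number of inner products needed to learn polyhedra in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inner products are needed to separate $m$ labeled points of a Hilbert space by $t\ge2$ halfspaces, when such a separation exists with margin $\gamma$. We prove, without any complexity assumption, that every deterministic algorithm needs $m\cdot\min\{m,t^{t\gamma^{-2}}\}^{\Omega(1)}$ of them. For large samples, the deterministic complexity of the problem in the model of Chubanov (2023) is therefore $m\cdot t^{\Theta(t\gamma^{-2})}$. Randomization reduces the number of inner products to $O(m\gamma^{-6}\log m)$, but the number of kernel evaluations per point remains exponential. We also show that proper PAC learning with a small error $\varepsilon$ takes $t^2\gamma^{-4}\varepsilon^{-2}$ kernel evaluations, up to logarithmic factors.

## 1 Introduction

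We consider the following problem. We are given $m$ labeled points in the unit ball of a Hilbert space, and some intersection of $t$ halfspaces separates them with margin $\gamma$. The task is to find an intersection of $t$ halfspaces that classifies them correctly.

Chubanov (2023) studies this *proper* separation problem in a model where an inner product counts as one elementary operation. He solves it deterministically in time $m^{O(t\gamma^{-2})}$, for $m\ge\gamma^{-1}$. When more than $t$ halfspaces may be returned, he obtains time $m\cdot(t\gamma^{-2})^{O(\gamma^{-2})}$, which is linear in $m$ and, for a fixed margin, polynomial in $t$. We determine how close a proper algorithm can come to this second bound. Since the points are visible only through inner products, the question can be answered unconditionally.

**Our results and related work.** Let $t\ge2$, let $\gamma$ be at most a small absolute constant, and let $m$ be at least a fixed power of $t$.

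- Deterministic algorithms (Theorems 1 and 2):
  - $m\cdot\min\{m,t^{t\gamma^{-2}}\}^{\Omega(1)}$ inner products are necessary. This is our main result.
  - $m\cdot t^{O(t\gamma^{-2})}$ operations in total are sufficient.
- Randomized algorithms (Theorems 1 and 3):
  - $O(m\gamma^{-6}\log m)$ inner products are sufficient for every $t$, if arithmetic is not counted.
  - If only inner products of two sample points (kernel evaluations) are available, then $\Omega(m\cdot\min\{m,t^{\Omega(t\gamma^{-2})}\})$ are necessary.
- Proper PAC learning with error $2^{-ct\gamma^{-2}}\le\varepsilon\le ct^{-2}$ (Theorem 4):
  - Up to logarithmic factors, $t^2\gamma^{-4}\varepsilon^{-2}$ kernel evaluations are necessary and sufficient. For a single halfspace, the dependence on $\varepsilon^{-1}$ is nearly linear.

Thus the coefficient of $m$ in a deterministic proper algorithm must grow like $t^{\Omega(t)}$ even at a constant margin. Together with Chubanov's improper algorithm, this gives an unconditional exponential gap between proper and improper polyhedral separation. The lower bounds hold however small the margin of the returned polyhedron is.

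A bound on the number of queries cannot exceed $m^2$. Our results therefore limit algorithms whose running time is close to linear in $m$, and do not exclude time polynomial in $m$. We have not optimized the constants.

The closest earlier lower bound is due to Gottlieb et al. (2022). Under the Exponential Time Hypothesis, they exclude proper separation in time $2^{(t\gamma^{-2}/16)^{1-\alpha}}$ for every fixed $\alpha>0$. Their bound applies to points given by coordinates, which ours does not. Ours needs no hypothesis and has the optimal exponent $t\gamma^{-2}\log t$. For points given by coordinates, Arriaga and Vempala (2006) give a proper learner and Patel and Vempala (2026) a recent improper one. Klivans and Sherstov (2007) and Tiegel (2024) prove statistical query lower bounds, which do not cover algorithms that handle individual points.

For $t=1$, Kornowski and Shamir (2024) show that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ products of the data matrix with a vector. Lower bounds on kernel evaluations were proved by Cesa-Bianchi et al. (2015) for linear predictors, and by Fernández et al. (2019) for ridge regression and clustering. Section 6 follows their approach of hiding equal points in the Gram matrix. A general inner product is a vector-matrix-vector query in the sense of Rashtchian et al. (2020).

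Our main proof uses a resisting oracle, an idea of Nemirovski and Yudin (1983). Such oracles usually change the input in directions orthogonal to all previous queries. Here the queries far outnumber the dimension, so there are no such directions, and we develop a way to deform the whole sample while preserving every answer. The use of labeled points to encode combinatorial constraints goes back at least to Blum and Rivest (1992).

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The letter $c$ denotes a sufficiently small positive absolute constant.

**Large margins and polyhedra.** A *$t$-polyhedron* is an intersection of at most $t$ halfspaces $\{z:\langle h,z\rangle+d\ge0\}$ of a Hilbert space $\mathcal H$. A *sample* $X$ is a list of points $x_1,\dots,x_m$ with labels $y(x_j)=\pm1$. A polyhedron is *consistent* with $X$ if it contains the positive points and none of the negative ones.

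A sample in the unit ball is *$(t,\gamma)$-separable* if it has a consistent $t$-polyhedron whose bounding hyperplanes are all farther than $\gamma$ from every sample point. The *proper separation problem* asks for any consistent $t$-polyhedron, given a $(t,\gamma)$-separable sample. Unless stated otherwise, $t\ge2$.

**Model of computation.** An algorithm knows $t$, $\gamma$ and the labels. The vectors it handles, including the normals it returns, are linear combinations of sample points with known coefficients. Let $G=(\langle x_j,x_k\rangle)$ be the Gram matrix.

- An *inner product*, or a norm, reveals $a^\top Gb$ for adaptively chosen $a,b\in\mathbb R^m$.
- A *kernel evaluation* reveals one entry of $G$.

The answers are exact. Chubanov's three algorithms are deterministic algorithms in the inner-product model. In our lower bounds, all other computation is free.

**Machine-learning framework.** A learner receives independent labeled examples and has an oracle for a kernel. The feature vectors of the support of the distribution are $(t,\gamma)$-separable. A proper learner returns a $t$-polyhedron whose normals are finite combinations of feature vectors. Its error must be at most $\varepsilon$ with probability at least $1-\delta$. The appendix shows that our hard instances can be realized by smooth kernels.

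## 3 Upper bounds for polyhedral separation

The algorithms of this section serve to show that the lower bounds are tight. Algorithm 1 is a simple variant of Chubanov's branching on misclassified negatives. It updates all $t$ halfspaces in one search tree, and its analysis is the perceptron argument of Novikoff (1962).

> **Algorithm 1: Joint search.**
>
> **Input:** The labels, $t$, $\gamma$, and a matrix $\tilde G$ whose entries are within $\gamma^2/12$ of those of $G$.
>
> A node is a tuple $(v_1,\dots,v_t)$. Each $v_i\in\mathcal H\times\mathbb R$ is a sum of at most $\kappa=\lfloor12\gamma^{-2}\rfloor$ vectors $y(x)(x,1)$. Let $f_i(x)$ be the value of $\langle v_i,(x,1)\rangle$ computed from $\tilde G$. Explore the following tree from the root $(0,\dots,0)$, discarding children with too many summands.
>
> 1. If $f_i(x)\le1$ for some $i$ and some positive $x$, pick one such pair. The only child adds $(x,1)$ to $v_i$.
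> 2. Otherwise, if some negative $x$ has $f_i(x)\ge-1$ for all $i$, pick one such $x$. For $i\in[t]$, the $i$th child subtracts $(x,1)$ from $v_i$.
> 3. Otherwise, return $\{z:\langle v_i,(z,1)\rangle\ge0,\ i\in[t]\}$.

**Lemma 1.** *Algorithm 1 solves the proper separation problem with $m\cdot t^{O(t\gamma^{-2})}$ arithmetic operations and accesses to $\tilde G$.*

**Proof.** Each $f_i(x)$ has error at most $\kappa\gamma^2/12\le1$, so a returned polyhedron is consistent.

Let $(h_i,d_i)$, with $\|h_i\|=1$, define a polyhedron with margin $\gamma$. Apart from the trivial case where only one label occurs, we may assume that each of its halfspaces excludes a negative point. Then $|d_i|\le1$.

Follow the path which, in step 2, takes an index $i$ whose halfspace $(h_i,d_i)$ excludes $x$. Each update of $v_i$ increases $\langle v_i,(h_i,d_i)\rangle$ by at least $\gamma$, and $\|v_i\|^2$ by at most $6$. After $k$ updates of $v_i$ we have $k\gamma\le\sqrt{12k}$, so $k\le\kappa$. Hence this path is never discarded, and it ends in step 3.

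The tree has at most $2t^{t\kappa}$ nodes, each costing $O(mt\kappa)$. ∎

**Lemma 2.** *For $\eta\in(0,1)$, a randomized algorithm can estimate all entries of $G$ within $\eta$, with probability at least $1-\delta$, using $O(m\eta^{-3}\log(m/\delta))$ inner products.*

The proof is in the appendix. Taking for $\tilde G$ either $G$ or this estimate, we obtain the following.

**Theorem 1.** *The proper separation problem can be solved:*

- *deterministically, in time $m\cdot t^{O(t\gamma^{-2})}$ with at most $m\cdot\min\{m,t^{O(t\gamma^{-2})}\}$ kernel evaluations;*
- *with probability at least $1-\delta$, with $O(m\gamma^{-6}\log(m/\delta))$ inner products.*

*Remark.* A consistent *weighted majority vote* of polyhedra can be found deterministically with $O(mt\gamma^{-2}\log t)$ kernel evaluations, by the method of Littlestone and Warmuth (1994). Start with the root, of weight $1$. While the vote misclassifies some $x$, replace each node that misclassifies $x$ by its children for this $x$. The children share half of its weight equally. Each round removes at least a quarter of the total weight, while the node chosen as in Lemma 1 keeps weight at least $(2t)^{-t\kappa}$. So there are $O(t\kappa\log t)$ rounds, each reading one row of $G$.

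## 4 Samples that contain a search tree

From now on $\gamma\le10^{-3}$, and
$$\Gamma=10^{-6}\gamma^{-2}\ge1,\qquad \nu^*=t^{t\Gamma}.$$
We construct a sample with many orthogonal directions, called exits. Every consistent $t$-polyhedron must use some exit, and any single exit is enough for margin $\gamma$. The lower bounds then come from hiding which exits are obstructed by further positive points.

**Definition 1.** A *scheme* is a rooted forest in which each node $v$ has an *owner* $o(v)\in[t]$ and a nonempty set $J(v)\subseteq[t]\setminus\{o(v)\}$. The children of an inner node $v$ are $(v,j,b)$, for $j\in J(v)$ and $b\in\{0,1\}$. The child $(v,j,b)$ is owned by $j$.

Given a scheme, let $U$ be the Euclidean space with the following orthonormal basis: vectors $u_1,\dots,u_t$, two vectors $a_{v,0},a_{v,1}$ for each inner node $v$, and an *exit* $e_v$ for each leaf $v$. Put
$$p_v=\begin{cases}u_{o(v)}&\text{if $v$ is a root,}\\ a_{v',b}&\text{if }v=(v',j,b),\end{cases}\qquad s_v=\begin{cases}a_{v,0}+a_{v,1}&\text{if $v$ is inner,}\\ e_v&\text{if $v$ is a leaf.}\end{cases}$$
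The sample $X_0\subset U$ consists of the following points.

- The *anchors*: the negatives $\frac54u_i$, and the positives $u_i$ and $u_i+u_j$ for $i<j$. There are at most $2t^2$ anchors.
- For each node $v$, the negative $x_v=\frac54(u_{o(v)}-p_v+s_v)$, and the positives $-5p_v$ and $u_{o(v)}+s_v$.
- For each node $v$, its *guards*. If $J(v)=\{j\}$, the only guard is the positive $5(s_v-u_j)$. Otherwise the guards are the positives $u_i+s_v$ with $i\notin J(v)$.

**Lemma 3.** *A $t$-polyhedron that classifies the anchors correctly can be written as $\{z:\langle w_i,z\rangle\le1,\ i\in[t]\}$, where $\langle w_i,u_i\rangle>4/5$ and $\langle w_i,u_j\rangle<1/5$ for $j\ne i$.*

*Call a node $v$ active if $\langle w_{o(v)},p_v\rangle\ge1/5$. Suppose the polyhedron also classifies the points of one tree correctly. Then this tree has an active leaf, and each of its active leaves $v$ satisfies $\langle w_j,e_v\rangle>2/5$ for some $j$.*

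**Proof.** Some defining halfspace excludes $\frac54u_i$. It contains $u_i$, so it has the origin in its interior. It therefore has the form $\{z:\langle w_i,z\rangle\le1\}$ with $\langle w_i,u_i\rangle>4/5$. Since it contains $u_i+u_j$, we have $\langle w_i,u_j\rangle<1/5$. These $t$ halfspaces are thus distinct, and there are no others.

The root is active. Let $v$ be active and let $i=o(v)$. Then
$$\langle w_i,u_i+s_v-p_v\rangle\le1-1/5,$$
so the $i$th halfspace contains $x_v$. Hence $x_v$ is excluded by some $j\neq i$. Since $-5p_v$ is positive,
$$\langle w_j,s_v\rangle>4/5-\langle w_j,u_i\rangle+\langle w_j,p_v\rangle>2/5.$$
This proves the last assertion.

If $j\notin J(v)$, a guard of either type would give $\langle w_j,s_v\rangle<2/5$. So $j\in J(v)$. If $v$ is inner, then $\langle w_j,a_{v,b}\rangle>1/5$ for some $b$, and the child $(v,j,b)$ is active. Descending in this way, we reach an active leaf. ∎

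Choose one leaf in each tree. The corresponding *path solution* $(w_1,\dots,w_t)$ is built as follows. Start with $w_i=u_i$. Whenever the path to a chosen leaf passes from $v$ to $(v,j,b)$, add $a_{v,b}$ to $w_j$. For each chosen leaf $v$, add $e_v$ to $w_{\min J(v)}$.

**Lemma 4.** *Suppose a path solution has $\|w_i\|^2\le8\Gamma$ for all $i$. Let $X$ consist of $X_0$ and further positive points $x$, possibly outside $U$, with $\|x\|\le40$ and $\langle w_i,x\rangle\le1$ for all $i$. Then $X/40$ is $(t,\gamma)$-separable.*

**Proof.** The $w_i$ have coordinates in $\{0,1\}$. If $v$ is on a chosen path, then $\langle w_j,s_v\rangle=1$ for exactly one $j$, which belongs to $J(v)$. In all other cases $\langle w_i,s_v\rangle=0$. It follows that $\langle w_i,x\rangle\le1$ for every positive $x$.

We next check that every negative $x$ has $\langle w_i,x\rangle=5/4$ for some $i$. This is clear for the anchors. If $v$ is on a chosen path, the above $j$ has $\langle w_j,u_{o(v)}\rangle=\langle w_j,p_v\rangle=0$, so $\langle w_j,x_v\rangle=5/4$. If $v$ is not on a chosen path, then $\langle w_{o(v)},p_v\rangle=0$, so $\langle w_{o(v)},x_v\rangle=5/4$.

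Thus the halfspaces $\langle w_i,z\rangle\le9/8$ define a consistent polyhedron. On negative points, all values $\langle w_i,x\rangle$ lie in $\frac54\mathbb Z$. Hence $|\langle w_i,x\rangle-9/8|\ge1/8$ for all $i$ and all $x\in X$. After scaling, the points lie in the unit ball and the margin is at least $1/(320\sqrt{8\Gamma})>\gamma$. ∎

The scaling multiplies all inner products by a known constant, so we ignore it below.

**Lemma 5.** *For every integer $\nu$ with $t^2\le\nu\le\nu^*$ there is a scheme consisting of one tree with between $\nu$ and $2\nu$ leaves, such that $|X_0|\le22\nu$, $\dim U\le7\nu$, and every path solution satisfies*
$$\|w_i\|^2\le4+4t^{-1}\log_t\nu\le8\Gamma.$$

**Proof.** Start with a root, and expand nodes in breadth-first order until there are at least $\nu$ leaves. For an expanded node $v$, let $J(v)$ consist of the $\lfloor t/2\rfloor$ indices other than $o(v)$ that own the fewest nodes on the path from the root to $v$. For a leaf, let $J(v)=[t]\setminus\{o(v)\}$.

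The branching factor $\beta=2\lfloor t/2\rfloor$ satisfies $\sqrt t\le\beta\le t\le3(\beta-1)$. So there are $L\le\nu+t\le2\nu$ leaves and $(L-1)/(\beta-1)\le\min\{L,3L/t\}$ inner nodes. The depth is $\ell\le2\log_t\nu+1$.

A leaf has one guard and an inner node has at most $t$. Hence $|X_0|\le2t^2+6L+L+3L\le22\nu$. Also, $\dim U\le t+3L\le7\nu$.

The path to an inner node $v$ has at most $\ell$ nodes. If $j\in J(v)$, then at least $\lceil t/2\rceil$ indices, counting $j$, own at least as many of these nodes as $j$ does. So $j$ owns at most $2\ell/t$ of them. Consequently, no index owns more than $2\ell/t+1$ nodes of any path. This gives $\|w_i\|^2\le2\ell/t+3$, which implies the claim. ∎

## 5 Deterministic proper separation in Hilbert spaces

Fix an integer $r\ge2t$, larger than a suitable absolute constant, such that
$$r^{150}\le\min\{m/2,\nu^*\}.$$
We will show that more than $rm/4$ inner products are needed. All constants in $O(\cdot)$ are absolute.

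Take $X_0$ from Lemma 5 with $\nu=4r^{10}$. Let $n=m-|X_0|$, so that $n\ge m/2\ge r^{150}$, and let $N=n+\dim U$. Regard $U$ as a subspace of $\mathbb R^N$. Fix an orthonormal basis $\zeta_1,\dots,\zeta_N$ whose first $n$ vectors span $U^\perp$. The initial sample consists of $X_0$ and the positives $20\zeta_1,\dots,20\zeta_n$. An adversary will deform it by linear maps that fix $U$.

We first need a measure of what the queries have revealed. Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the Frobenius inner product. Write $\xi\circ\xi'=\xi\xi'^\top+\xi'\xi^\top$. For a subspace $Q\subseteq\mathbb S$ with an orthonormal basis $(B_\alpha)$, define
$$M(Q)=\frac2{N+1}\sum_\alpha B_\alpha^2.$$
Below, $Q$ is spanned by the matrices $\xi\circ\xi'$ for which $\langle\xi,\xi'\rangle$ has been queried. For a unit vector $g$, one may think of $g^\top M(Q)g$ as the fraction of the inner products with $g$ that are known.

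**Lemma 6.** *The matrix $M=M(Q)$ has the following properties.*

*(a) For every vector $g$,*
$$\sum_{k=1}^N\Pi_Q(g\circ\zeta_k)\,\zeta_k=(N+1)Mg,\qquad \sum_{k=1}^N\|\Pi_Q(g\circ\zeta_k)\|_F^2=2(N+1)\,g^\top Mg.$$

*(b) We have $0\preceq M\preceq I$. Enlarging $Q$ by one dimension adds to $M$ a positive semidefinite matrix of trace $2/(N+1)$.*

*(c) If $w\circ\xi\in Q$ for all $\xi$, then $Mw=w$.*

*(d) Let $T$ be invertible, with $\|T\|\le2$ and $\|T-I\|_F\le1$. If $T$ fixes every eigenvector of $M$ with eigenvalue greater than $\mu$, then $\|M(TQT^\top)-M\|\le9\sqrt\mu$.*

**Proof.** (a) Substitute $\Pi_Q(g\circ\zeta_k)=2\sum_\alpha(\zeta_k^\top B_\alpha g)B_\alpha$ and sum over $k$. In particular, $M$ does not depend on the basis of $Q$.

(b) By definition, $M(\cdot)$ is additive over orthogonal subspaces. Since $\sum_k(g\circ\zeta_k)\zeta_k=(N+1)g$, part (a) gives $M(\mathbb S)=I$. Hence $I-M=M(Q^\perp)\succeq0$.

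(c) Every $B\in Q^\perp$ has $Bw=0$, so $M(Q^\perp)w=0$.

(d) Let $Q'=TQT^\top$. For symmetric $B$, the identity $TBT^\top-B=(T-I)BT^\top+B(T-I)^\top$ gives $\|TBT^\top-B\|_F\le3\|(T-I)B\|_F$. Since $Q$ and $Q'$ have the same dimension, the Hilbert–Schmidt distance between their projections satisfies
$$\begin{aligned}\|\Pi_Q-\Pi_{Q'}\|_{HS}^2&=2\sum_\alpha\operatorname{dist}(B_\alpha,Q')^2\le18\sum_\alpha\|(T-I)B_\alpha\|_F^2\\&=9(N+1)\operatorname{tr}\big((T-I)M(T-I)^\top\big)\le9(N+1)\mu.\end{aligned}$$
For a unit vector $g$, the map $\xi\mapsto g\circ\xi$ has norm at most $2$. By (a), its composition with $\Pi_Q$ has Hilbert–Schmidt norm $\sqrt{2(N+1)g^\top Mg}$, and likewise for $Q'$. So $\sqrt{g^\top Mg}$ and $\sqrt{g^\top M(Q')g}$ differ by at most $3\sqrt{2\mu}$. Both are at most $1$, so their squares differ by at most $9\sqrt\mu$. ∎

**Lemma 7.** *Let $V\subseteq\mathbb R^N$ be a subspace. Let $\Delta\in\mathbb S$ satisfy $\|\Delta\|_F\le1/2$ and $\Pi_V\Delta\Pi_V=0$. Then there is an invertible $T$ that fixes $V$ pointwise, with*
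$$T^\top T=I+\Delta,\qquad\|T-I\|_F\le1,\qquad\|T\|\le\sqrt{3/2}.$$

**Proof.** In blocks with respect to $V\oplus V^\perp$, write
$$\Delta=\begin{pmatrix}0&B\\B^\top&F\end{pmatrix},\qquad T=\begin{pmatrix}I&B\\0&(I+F-B^\top B)^{1/2}\end{pmatrix}.$$
We have $\|B\|_F^2\le1/8$ and $\|F-B^\top B\|_F\le5/8$, so $T$ is well defined and invertible. Multiplication gives $T^\top T=I+\Delta$, which also bounds $\|T\|$. Finally, $|\sqrt{1+x}-1|\le|x|$ implies $\|T-I\|_F^2\le1/8+25/64<1$. ∎

Since $T$ fixes $V$, we have
$$\langle\xi,Tz\rangle=\langle T\xi,Tz\rangle=\langle\xi,(I+\Delta)z\rangle\qquad\text{for all }\xi\in V,\ z\in\mathbb R^N.\tag{1}$$

The adversary maintains an invertible matrix $A$, a subspace $Q\subseteq\mathbb S$, and a matrix $W$, which is a nondecreasing approximation of $M=M(Q)$. The current sample consists of $X_0$ and the positives $20z_1,\dots,20z_n$, where $z_k=A\zeta_k$. Informally, the adversary works as follows.

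- To *plant* a vector $g$ is to deform the sample so that $(I-W)g$ nearly lies in the convex hull of the $z_k$.
- As soon as the algorithm has learned a little about an exit, the adversary obstructs that exit by planting it.
- Planting is approximate, and a halfspace with a tiny margin could exploit the error. Further small plantings rule this out.

> **Algorithm 2: The adversary.**
>
> Start with $A=I$, $Q=\{0\}$, $W=0$, and no frozen points. Let $\tau=r^{-10}$. The queries are divided into $5r$ phases of $\lfloor N/4\rfloor$ queries each.
>
> **At a query** about the current vectors $\xi,\xi'$: Answer $\langle\xi,\xi'\rangle$ and add $\xi\circ\xi'$ to $Q$. Add to $W$ the resulting increment of $M$, divided by $1+\tau$. For each leaf $v$ that is not yet blocked and has $e_v^\top We_v\ge r^{-9}$, declare $v$ *blocked* and plant $e_v/4$.
>
> **At the end of a phase:** Take an orthonormal eigenbasis of $W$. For each of its vectors $f$ with eigenvalue at least $r^{-3}$, plant $f/(2r)$ and $-f/(2r)$.
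>
> **To plant $g$:** Set $g'=(I-W)g$ and $S=0$. Perform the following *move* $r^{12}$ times.
>
> 1. Let $V$ be spanned by $U$, $g$, $g'$, the frozen points, the eigenvectors of $M$ with eigenvalue greater than $r^{-66}$, and the left singular vectors of $A-I$ with singular value greater than $1$.
> 2. Let $Q^+=Q+\operatorname{span}\{\xi\circ\xi':\xi,\xi'\in V\}$. For $k\in[N]$, let $C_k=\Pi_{Q^+}(g\circ\zeta_k)$ and $\Delta_k=g\circ\zeta_k-C_k$. Call $k$ *admissible* if $k\le n$ and $\|C_k\|_F\le1/r$.
> 3. Select an admissible $k$ minimizing $\langle S,(I+\Delta_k)z_k\rangle$. Let $T$ be given by Lemma 7 for $V$ and $\Delta_k$.
> 4. Replace $A$ by $TA$ and $Q$ by $TQT^\top$. Using the new positions, add $z_k-g'$ to $S$. Freeze $z_k$ and every $z_j$ with $\|z_j-\zeta_j\|>1/r$.

Lemma 7 applies because $\Delta_k\perp Q^+$ and $\|\Delta_k\|_F\le2\|g\|\le1/2$. A move fixes $X_0$ and all frozen points. It turns a previously queried pair $\xi,\xi'$ into $T\xi,T\xi'$, and $\Delta_k\perp Q$ gives $\langle T\xi,T\xi'\rangle=\langle\xi,\xi'\rangle$. Thus **all previous answers remain correct for the current sample**, and $Q$ remains the span of the matrices of the queried pairs.

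**Lemma 8.** *The following statements hold throughout.*

*(a) $W$ is nondecreasing, and $\operatorname{tr}W,\operatorname{tr}M\le3r$. At most $3r^{10}$ leaves are blocked, and at most $4r^{22}$ moves are made. When $v$ becomes blocked, $e_v^\top We_v\le2r^{-9}$.*

*(b) $\|A-I\|_F\le8r^{22}$, and $\|z_k\|\le2$ for all $k\le n$.*

*(c) $0\preceq W\preceq I$ and $\|W-M\|\le2\tau$. In each move, $\|W-M(Q^+)\|\le3\tau$.*

*(d) In each move, all but a fraction $O(r^{-7})$ of the indices in $[n]$ are admissible. In particular, step 3 can be carried out.*

**Proof.** (a) There are at most $5rN/4$ queries, and moves change neither $W$ nor $\dim Q$. Lemma 6(b) gives the monotonicity and the trace bounds.

The exits are orthonormal, so at most $3r\cdot r^9$ leaves are blocked. The ends of the phases cause at most $5r\cdot2\cdot3r^4$ plantings. So there are at most $4r^{10}$ plantings, of $r^{12}$ moves each. One query increases $e_v^\top We_v$ by at most $2/(N+1)\le r^{-9}$.

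(b) By the choice of $V$, we have $\|\Pi_{V^\perp}(A-I)\|\le1$, so $\|\Pi_{V^\perp}A\|\le2$. A move changes $A$ by $(T-I)\Pi_{V^\perp}A$, which has Frobenius norm at most $2$.

Each $z_k$ is either $\zeta_k$, or equals $Tz$ for the map $T$ of some move and an unfrozen position $z$, for which $\|z-\zeta_k\|\le1/r$. Hence $\|z_k\|\le\sqrt{3/2}\,(1+1/r)\le2$.

(c) By Lemma 6(d), a move changes $M$ by at most $9r^{-33}$ in norm. All other changes of $M$ are recorded in $(1+\tau)W$. Therefore
$$\|(1+\tau)W-M\|\le36r^{-11}\le\tau,$$
which gives the first two claims.

At most $3r^{67}$ eigenvalues of $M$ exceed $r^{-66}$. By (b), at most $64r^{44}$ singular values of $A-I$ exceed $1$, and at most $4r^{22}+64r^{46}$ points are frozen. Since $\dim U\le28r^{10}$, we get $\dim V\le4r^{67}$. By Lemma 6(b), $\|M(Q^+)-M\|\le32r^{134}/N\le\tau$.

(d) If $\|g\|=1/(2r)$, every index in $[n]$ is admissible. If $g=e_v/4$, then (a) and (c) give $g^\top M(Q^+)g=O(r^{-9})$. By Lemma 6(a), $\sum_k\|C_k\|_F^2=O(nr^{-9})$. Markov's inequality completes the proof. ∎

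**Lemma 9.** *After $g$ has been planted, the convex hull of $z_1,\dots,z_n$ always contains a point within $r^{-5}$ of $(I-W)g$, where $W$ is taken at the time of planting.*

**Proof.** Consider one move, and put
$$y_k=(I+\Delta_k)z_k=z_k+\Delta_k(z_k-\zeta_k)+\Delta_k\zeta_k.$$
Average the three terms over $k\in[n]$. The first two averages have norms at most $\|A\|/\sqrt n$ and $\|A-I\|_F/\sqrt n$, which are $O(r^{-53})$. For the third, Lemma 6(a) gives
$$\sum_{k=1}^N\Delta_k\zeta_k=(N+1)\big(I-M(Q^+)\big)g.$$
Each summand has norm at most $1/2$, and $N-n\le28r^{10}$. By Lemma 8(c), the average of the $y_k$ is therefore within $O(\tau)$ of $g'$.

Since $\|y_k\|\le3$, discarding the inadmissible indices changes this average by $O(r^{-7})$. The average over the admissible indices is thus within $r^{-6}$ of $g'$. Hence the selected index satisfies $\langle S,y_k-g'\rangle\le r^{-6}\|S\|$.

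The vector $S$ is a combination of frozen points and $g'$, so it lies in $V$. By (1), $\langle S,Tz_k\rangle=\langle S,y_k\rangle$. Therefore
$$\|S+Tz_k-g'\|^2\le\|S\|^2+2r^{-6}\|S\|+9\le(\|S\|+r^{-6})^2+9.$$
By induction, $\|S\|\le ir^{-6}+3\sqrt i$ after $i$ moves. For $i=r^{12}$, the average of the selected points is within $4r^{-6}\le r^{-5}$ of $g'$. These points are frozen, so they never move again. ∎

**Lemma 10.** *The current sample is always $(t,\gamma)$-separable.*

**Proof.** There are at least $4r^{10}$ leaves, so some leaf is not blocked. Let $w$ be any vector of its path solution. Then $w\in U$, and $w$ is orthogonal to the exits of all blocked leaves.

In every move made so far, the selected matrix $\Delta_k$ satisfies $\|\Delta_kw\|\le\|w\|/r$. If $\|g\|=1/(2r)$, this follows from $\|\Delta_k\|_F\le1/r$. If $g=e_v/4$, then $(g\circ\zeta_k)w=0$, so $\Delta_kw=-C_kw$, and the claim follows from admissibility.

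Each $z_j$ is either $\zeta_j$, which is orthogonal to $w$, or $Tz$ with $\|z-\zeta_j\|\le1/r$. In the latter case, (1) gives
$$|\langle w,z_j\rangle|\le|\langle w,z\rangle|+\|\Delta_kw\|\,\|z\|\le3\|w\|/r.$$
By Lemma 5, $\|w\|^2=O(\log r)$, so $\langle w,20z_j\rangle\le1$. Also, $\|20z_j\|\le40$. Now apply Lemma 4. ∎

It remains to show that a halfspace which has been checked against the whole sample cannot use an exit.

**Lemma 11.** *Suppose that, after the last phase, a vector $w$ satisfies $Mw=w$ and $\langle w,20z_k\rangle\le1$ for all $k\le n$. Then $\|w\|<r^4$, and $\langle w,e_v\rangle<2/5$ for every leaf $v$.*

**Proof.** By Lemma 9, every planted $g$ satisfies
$$\langle w,(I-W)g\rangle\le1/20+r^{-5}\|w\|,\tag{2}$$
with $W$ taken at the time of planting.

Suppose that $\|w\|\ge r^4$. Let $W_j$ be the value of $W$ after phase $j$, with $W_0=0$, and put
$$\phi_j=\big(w^\top W_j(I-W_j)w\big)^{1/2}.$$
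Let $f$ be a vector of the chosen eigenbasis of $W_j$, with eigenvalue $\lambda\ge r^{-3}$. Inequality (2) for $g=\pm f/(2r)$ gives
$$(1-\lambda)|\langle w,f\rangle|\le r/10+2r^{-4}\|w\|\le r^{-3}\|w\|.$$
The smaller eigenvalues contribute at most $r^{-3}\|w\|^2$ to $\phi_j^2$. Moreover, $\sum_f\lambda|\langle w,f\rangle|\le\|W_j\|_F\|w\|\le\sqrt{3r}\,\|w\|$. Hence
$$\phi_j^2\le r^{-3}(1+\sqrt{3r})\|w\|^2\le2r^{-5/2}\|w\|^2.\tag{3}$$

Let $E=W_j-W_{j-1}\succeq0$. A phase has at most $N/4$ queries, so $\|E\|\le1/2$ and $E^2\preceq E$. Since $E\preceq I-W_{j-1}$ and $E\preceq W_j$, we obtain
$$\begin{aligned}\|EW_{j-1}w\|^2&\le w^\top W_{j-1}(I-W_{j-1})W_{j-1}w\le\phi_{j-1}^2,\\ \|E(I-W_j)w\|^2&\le w^\top(I-W_j)W_j(I-W_j)w\le\phi_j^2.\end{aligned}$$
Applying $E$ to the identity $w=W_{j-1}w+Ew+(I-W_j)w$ gives
$$\|Ew\|\le\phi_{j-1}+\tfrac12\|Ew\|+\phi_j.$$
So $\|Ew\|\le2(\phi_{j-1}+\phi_j)$. Summing over the $5r$ phases and using (3), we get $\|W_{5r}w\|\le29r^{-1/4}\|w\|$. But $Mw=w$ and Lemma 8(c) give $\|W_{5r}w\|\ge(1-2\tau)\|w\|$. For large $r$ this is a contradiction, so $\|w\|<r^4$.

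Now let $v$ be a leaf. If $v$ is blocked, then at the time of blocking $\|We_v\|^2\le e_v^\top We_v\le2r^{-9}$. Inequality (2) for $g=e_v/4$ yields
$$\langle w,e_v\rangle\le1/5+4r^{-5}\|w\|+\|w\|\,\|We_v\|\le1/5+4/r+\sqrt{2/r}<2/5.$$
If $v$ is not blocked, then at the end $e_v^\top Me_v\le r^{-9}+2\tau\le2r^{-9}$. Since $M\succeq0$ and $Mw=w$, we have $ww^\top\preceq\|w\|^2M$. Hence $\langle w,e_v\rangle^2\le2/r$. ∎

**Theorem 2.** *Let $t\ge2$, $\gamma\le c$ and $m\ge t^{1/c}$. Every deterministic algorithm for the proper separation problem computes, on some $(t,\gamma)$-separable sample of size $m$, at least*
$$m\cdot\min\{m,\ t^{t\gamma^{-2}}\}^{c}$$
*inner products.*

**Proof.** Take $r=\lfloor\min\{m/2,\nu^*\}^{1/150}\rfloor$. For small $c$, this value meets the requirements of the section, and $r/4\ge\min\{m,t^{t\gamma^{-2}}\}^c$. Since $N\ge m/2$, it suffices to refute an algorithm that always uses at most $rN/2$ inner products.

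Run such an algorithm against the adversary. By Lemma 10, the answers at every moment are those of a $(t,\gamma)$-separable sample. So the algorithm stops within $rN/2$ queries and returns the coefficients of at most $t$ normals $h_i$.

Let the adversary go on to process the queries $\langle h_i,A\zeta_k\rangle$, for all $i$ and all $k\in[N]$. Here $h_i$ always means the returned combination of the current sample points. The total is at most $rN/2+tN\le5r\lfloor N/4\rfloor$ queries. Complete the phases with the trivial query $\langle0,0\rangle$. Since $A$ is invertible, at the end $h_i\circ\xi\in Q$ for all $\xi$. By Lemma 6(c), $Mh_i=h_i$.

On the final sample, the algorithm receives the same answers and returns the same coefficients. This sample is $(t,\gamma)$-separable, so the returned polyhedron is consistent with it. By Lemma 3, some multiple $w$ of some $h_i$ has $\langle w,x\rangle\le1$ for all positive $x$, and $\langle w,e_v\rangle>2/5$ for some leaf $v$. This contradicts Lemma 11. ∎

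## 6 Kernel evaluations and PAC polyhedral classification

By Theorem 1, the bound of Theorem 2 fails for randomized algorithms. We now show that it holds for them, in a stronger form, when only kernel evaluations are available.

Take a scheme of $D$ trees with $L\ge32$ leaves each, whose path solutions satisfy $\|w_i\|^2\le8\Gamma$. Let $n\ge2DL$, and let $\zeta_1,\dots,\zeta_n$ be orthonormal and orthogonal to $U$. Choose a uniformly random injection $\pi$ from the leaves to $[n]$. Independently, choose a uniformly random *open* leaf in each tree.

Add $n$ positive points to $X_0$. The $k$th is $5e_v$ if $k=\pi(v)$ for a leaf $v$ that is not open, and $5\zeta_k$ otherwise. We count $5e_v$ among the points of the tree containing $v$. By Lemma 4, applied to the open leaves, this sample is $(t,\gamma)$-separable.

**Lemma 12.** *Suppose a randomized algorithm makes at most $q$ kernel evaluations on this sample. Suppose that, with probability at least $1/2$, it returns a $t$-polyhedron that is correct on the anchors and on all points of at least half of the trees. Then $q\ge DLn/1024$.*

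**Proof.** The added points are orthogonal to all $u_i$ and $a_{v,b}$. So the returned coefficients and offsets determine the active leaves, without further evaluations. Let the algorithm name one leaf in each tree, an active one if possible.

If the anchors and the points of a tree are classified correctly, Lemma 3 shows that the named leaf $v$ has $\langle w_j,5e_v\rangle>2$ for some $j$. This leaf must be open. Hence the expected number of open leaves named is at least $D/4$. Fix the random choices of the algorithm so that this remains true.

The added points are mutually orthogonal and have norm $5$, and each point of $X_0$ involves at most one exit. So an evaluation answers at most one question of the form "is the $k$th added point equal to $5e_v$?" Call a positive answer a *hit*. We may assume that no question about $v$ is asked after its hit.

Condition on the open leaves, on $\pi$ outside a non-open leaf $v$, and on the previous answers. If at most $n/4$ questions about $v$ have been asked, all without a hit, then $\pi(v)$ is uniform on at least $n/4$ values. The next question about $v$ is then a hit with probability at most $4/n$. At most $4q/n$ leaves receive more than $n/4$ questions. So the expected number of hits is at most $8q/n$, and the expected number of trees with at least $L/16$ hits is at most $128q/(nL)$.

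Fix a tree, with open leaf $v^*$. Consider a second run, stopped after $q$ evaluations, on the sample whose added point number $\pi(v^*)$ is replaced by $5e_{v^*}$. This run is independent of $v^*$. Let $Y$ consist of the leaf it names in this tree, if any, and the first $\lceil L/16\rceil$ leaves it hits there. Then
$$\Pr[v^*\in Y]\le1/16+2/L\le1/8.$$
The two runs agree until the question $(v^*,\pi(v^*))$ is asked. So if the original run names $v^*$ with fewer than $L/16$ hits in this tree, then $v^*\in Y$. Summing over the trees gives $D/4\le D/8+128q/(nL)$. ∎

**Theorem 3.** *Let $t\ge2$, $\gamma\le c$ and $m\ge t^2/c$. Every randomized algorithm that solves the proper separation problem with probability at least $1/2$ using only kernel evaluations needs, in the worst case, $\Omega(m\cdot\min\{m,t^{10^{-6}t\gamma^{-2}}\})$ of them.*

**Proof.** Use Lemma 5 with $\nu=\lfloor\min\{m/44,\nu^*\}\rfloor$. Then apply Lemma 12 with $D=1$ and $n=m-|X_0|\ge m/2$. ∎

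For PAC learning, we use many short trees in place of one deep tree. It turns out that computing the entire Gram matrix of a sample is optimal up to logarithmic factors.

**Theorem 4.** *Proper PAC learning is possible with $m^2$ kernel evaluations, where*
$$m=O\Big(\varepsilon^{-1}\big(t\gamma^{-2}\log\tfrac t{\gamma\varepsilon}+\log\delta^{-1}\big)\Big).$$
*Conversely, let $t\ge2$, $\gamma\le c$, $\delta\le1/2$ and $2^{-ct\gamma^{-2}}\le\varepsilon\le ct^{-2}$. Then every proper learner, with any number of examples, needs*
$$\Omega\left(\Big(\frac{t}{\gamma^2\varepsilon\log\varepsilon^{-1}}\Big)^2\right)$$
*kernel evaluations in the worst case.*

**Proof.** For the upper bound, run Algorithm 1 on $m$ examples and use the compression argument of Littlestone and Warmuth (1986). The output is determined by at most $t\kappa$ pairs, each consisting of an example and an index in $[t]$. So its error exceeds $\varepsilon$ with probability at most $(tm+1)^{t\kappa}(1-\varepsilon)^{m-t\kappa}$. This is at most $\delta$ for the stated $m$.

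For the lower bound, put
$$\ell=\lfloor\log_2(1/(40\varepsilon))\rfloor,\qquad L=2^\ell\ge32,\qquad D=\lfloor t\Gamma/(\ell+1)\rfloor\ge1,\qquad n=2DL.$$
Take $D$ complete binary trees of depth $\ell$. For a node $v$ at depth $l$ in tree number $\alpha$, let $o(v)=\alpha(\ell+1)+l$ and $J(v)=\{o(v)+1\}$, with indices modulo $t$. A path solution distributes $D(\ell+1)\le t\Gamma$ basis vectors cyclically among the $w_i$. Hence $\|w_i\|^2\le\Gamma+2\le8\Gamma$, and we can form the random sample above.

Spread probability $1/2$ uniformly over the anchors, and $1/2$ uniformly over the other points. These weights and the labels do not depend on the hidden choices, so examples can be generated without kernel evaluations.

Each anchor has weight at least $1/(4t^2)>\varepsilon$. There are at most $8DL+n=10DL$ other points, so each has weight at least $1/(20DL)\ge2\varepsilon/D$. A polyhedron with error at most $\varepsilon$ thus misclassifies no anchor and at most $D/2$ other points. By Lemma 12, the learner needs at least $D^2L^2/512$ kernel evaluations. ∎

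For $t=1$, Algorithm 1 does not branch and reads at most $\kappa$ rows of $G$. It then learns with $\tilde O(\gamma^{-4}\varepsilon^{-1})$ kernel evaluations. In the range of Theorem 4, the exponent of $\varepsilon^{-1}$ therefore doubles between one halfspace and two.

## 7 Summary

For large samples, deterministic proper separation by $t\ge2$ halfspaces in a Hilbert space takes $m\cdot t^{\Theta(t\gamma^{-2})}$ operations, and the lower bound already holds for the number of inner products. Randomized algorithms need only $O(\gamma^{-6}\log m)$ inner products per point, but still exponentially many kernel evaluations per point. Our hard samples rely on the output having at most $t$ halfspaces. We leave open how many inner products are needed when, for example, $2t$ halfspaces are allowed.

## 8 Appendix

### 8.1 Estimating the Gram matrix

**Proof of Lemma 2.** We generate a random vector $h$ in the span of the sample such that $\mathbb E\,\langle h,x_j\rangle\langle h,x_k\rangle$ is close to $G_{jk}$. The iteration is the randomized Kaczmarz method (Strohmer and Vershynin, 2009) with random right-hand sides. The final averaging is as in Alon et al. (1999).

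Discard zero points, work in the span of the remaining ones, and let $\hat x_j=x_j/\|x_j\|$. Start with $h_0=0$. At each step, choose a uniformly random $\hat x$ among the $\hat x_j$ and an independent random sign $\sigma$, and set
$$h_{s+1}=Ph_s+\sigma\hat x,\qquad P=I-\hat x\hat x^\top.$$
A step costs one inner product. Define the order-preserving linear map $\mathcal L(B)=\mathbb E[PBP]$. Then
$$I-\mathbb E\,h_{s+1}h_{s+1}^\top=\mathcal L\big(I-\mathbb E\,h_sh_s^\top\big),$$
and hence $I-\mathbb E\,h_sh_s^\top=\mathcal L^s(I)$.

Let $\Sigma=\mathbb E\,\hat x\hat x^\top$ and $B=(\Sigma^{-1}+mI)/2$. Since $\Sigma\succeq\hat x_j\hat x_j^\top/m$, we have $\hat x_j^\top B\hat x_j\le m$ for all $j$. Therefore
$$B-\mathcal L(B)=\Sigma B+B\Sigma-\mathbb E\big[(\hat x^\top B\hat x)\hat x\hat x^\top\big]\succeq I+m\Sigma-m\Sigma=I.$$
Applying $\mathcal L^s$ and summing gives $\sum_{s<s_0}\mathcal L^s(I)\preceq B$ for every $s_0$.

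Take $s_0=\lceil2m/\eta\rceil$, and let $h=h_s$ for a uniformly random $s\in\{0,\dots,s_0-1\}$. Then $0\preceq I-\mathbb E\,hh^\top\preceq B/s_0$. By the Cauchy–Schwarz inequality,
$$\big|G_{jk}-\mathbb E\,\langle h,x_j\rangle\langle h,x_k\rangle\big|\le m/s_0\le\eta/2.$$

Conditionally on $s$ and the chosen points, $h$ is linear in the signs. The same recursion shows that its conditional covariance is at most $I$. So $\mathbb E\langle h,x_j\rangle^4\le3$, and each product $\langle h,x_j\rangle\langle h,x_k\rangle$ has variance at most $3$.

For each pair $j,k$, take the median of $O(\log(m/\delta))$ averages, each over $O(\eta^{-2})$ independent copies of $h$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\delta$ all these estimates are within $\eta/2$ of the expected products. The same copies serve all pairs, and each copy costs at most $s_0+m$ inner products. ∎

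### 8.2 Smooth kernels

Chubanov's PAC analysis assumes a continuously differentiable kernel on a cube $[0,1]^s$. Our hard samples can be put in this form. Let $s=\lceil\log_2m\rceil$, and encode $x_1,\dots,x_m$ by fixed distinct vertices $\omega_1,\dots,\omega_m$ of the cube. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1/3,1/3]$. Put
$$\varphi(\omega)=\sum_{k=1}^m\psi(\|\omega-\omega_k\|)\,x_k,\qquad K(\omega,\omega')=\langle\varphi(\omega),\varphi(\omega')\rangle.$$
The summands have disjoint supports. So $K$ is smooth, $\varphi$ has an absolute Lipschitz constant, and every value of $K$ is a known multiple of one entry of $G$. Theorems 2–4 therefore hold for such kernels, even if the kernel oracle may be queried anywhere in the cube.
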